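# Limits of Basis Preconditioning in Quantum Interior Point Methods for Conic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum interior point methods (QIPMs) need Newton systems that are small, well conditioned and tolerant of errors. For linear optimization, Mohammadisiahroudi, Wu, Augustino, Carr and Terlaky obtain such systems from bases of the constraint matrix. One fixed basis turns inexact solutions of the normal equations into feasible steps, and switching among finitely many bases keeps the condition number bounded. They suggest that the method extends to conic problems. We determine how far each of the two ingredients extends.

First, a proper cone is symmetric if and only if every surjective constraint map has a basis preserved by a transitive group of its automorphisms. For $n\times n$ semidefinite problems, a randomized real-arithmetic algorithm finds such a basis with tableau norm $n^{O(\log n)}$ in expected polynomial time.

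Second, finitely many bases no longer suffice. For even $n$, we construct strictly complementary semidefinite problems with a common constraint map. Any list of fewer than $2^{n^2/8}$ bases, fixed in advance, gives condition number $\Omega(\mu^{-2})$ along the whole central path of one of them. For fixed even $n$, the worst-case number of bases needed to reach condition number $\gamma\ge 64$ for all scaling matrices of condition number at most $\rho$ is $(\rho^2/\gamma)^{n^2/16+o(1)}$ as $\rho^2/\gamma\to\infty$.

## 1 Introduction

A QIPM passes its Newton systems to a quantum linear system algorithm (QLSA) and reads out the solutions by tomography. The solutions are inexact, and their cost grows with the size and the condition number of the system. We fix the setting before discussing how earlier work meets these difficulties.

Let $\mathbb X$ be a Euclidean space of dimension $N$. Let $\mathcal K\subset\mathbb X$ be a proper cone, that is, closed, convex, pointed and with nonempty interior.

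**Definition 1.1 (Conic problem: standard formulation).** For a surjective linear map $A:\mathbb X\to\mathbb R^m$, $b\in\mathbb R^m$ and $c\in\mathbb X$, the primal and dual problems are
$$
\text{(P)}\ \ \min\{\langle c,x\rangle: Ax=b,\ x\in\mathcal K\},\qquad
\text{(D)}\ \ \max\{b^Ty: A^*y+s=c,\ s\in\mathcal K^*\}.
$$

The cone is *homogeneous* if its linear automorphisms act transitively on its interior. It is *symmetric* if it is also self-dual for some inner product. Linear optimization (LO) uses the nonnegative orthant. Semidefinite optimization (SDO) uses the positive semidefinite cone in the space $\mathbb S^n$ of symmetric matrices, with $N=n(n+1)/2$ and the Frobenius norm. Norms of linear maps are operator norms unless marked $F$, and $\kappa(\cdot)$ is the spectral condition number.

At a feasible interior point, an interior point method chooses an invertible scaling $D$ and a target $p\in\mathbb X$, and solves
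$$
A\Delta x=0,\qquad A^*\Delta y+\Delta s=0,\qquad D^{-1}\Delta x+D^*\Delta s=p. \tag{1}
$$
Elimination gives the normal equation system
$$
M\Delta y=-ADp,\qquad M=ADD^*A^*. \tag{NES}
$$
For SDO we use the Nesterov–Todd scaling [14]. Here $D(Z)=LZL^T$, where $W=LL^T$ is the positive definite solution of $WSW=X$. On the central path, $XS=\mu I$ and $W=X/\sqrt\mu$.

An inexact solution of (NES) destroys primal feasibility. Monteiro and O'Neal [11] controlled this error in an infeasible method for LO by a correction supported on a basis. Mohammadisiahroudi, Wu, Augustino, Carr and Terlaky [10] built a feasible QIPM on this idea, using bases in two ways.

1. A single basis, fixed before the first iteration, defines a *modified normal equation system* (MNES) of order $m$. A residual of size $O(\sqrt\mu)$ is acceptable, whatever the data.
2. Choosing a maximum weight basis at each iteration bounds the condition number by $\bar\chi^2$, where $\bar\chi=\max_B\|A_B^{-1}A\|_F$ [12]. This bound does not depend on $\mu$, $b$ or $c$.

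The preprint version of [10] closes by suggesting an extension to conic problems such as SDO. The method has since been adapted to bound-constrained LO [15], with the maximum volume bases of [16]. The feasible QIPMs for SDO and second-order cone optimization in [1, 2, 9] instead use the orthogonal subspaces system, which has order $N$ and is not symmetric. Classical SDO preconditioners such as [17, 20] are rebuilt from the spectral decomposition of the current iterate.

We show that the first use of bases extends and the second does not.

- The first use rests on the fact that diagonal scalings preserve coordinate subspaces. We call a basis with the analogous property *stable*. Stable bases exist for all $A$ exactly when the cone is symmetric (Theorem 3.1). For SDO this gives a feasible method with an MNES of order $m$ (Theorem 3.2).
- For SDO, a stable basis can be chosen with tableau norm $n^{O(\log n)}$, independently of the data (Theorem 4.1).
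- For SDO with even $n$, no finite list of bases, stable or not, gives a bound like $\bar\chi^2$ for every $A$. On our examples, the list can raise the condition number from order $\mu^{-1}$ to order $\mu^{-2}$ (Theorem 5.1 and Corollary 5.2). The resulting lower bound on the length of the list has the optimal exponent (Corollary 5.4).

The existence half of Theorem 3.1 adapts the proof that generic initial ideals are Borel-fixed, due to Galligo [7] and Bayer and Stillman [3]. Theorem 4.1 is a quantitative form of that result for spaces of quadrics. Triangular scalings appear in interior point methods in [4, 18], and random rotations are used to reveal rank in [5]. To our knowledge, neither the characterization nor the two quantitative results were known.

Section 2 derives the MNES for a general cone. Section 3 identifies the cones with stable bases and proves convergence for SDO. Section 4 constructs well-conditioned stable bases, Section 5 proves the lower bound, and Section 6 concludes.

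## 2 Inexact-Feasible Newton Step from a Basis

**Definition 2.1.** A *basis* of $A$ is a subspace $\mathcal B\subset\mathbb X$ on which $A$ restricts to an isomorphism $A_{\mathcal B}:\mathcal B\to\mathbb R^m$. Its *tableau* $\hat A=A_{\mathcal B}^{-1}A$ is the projection onto $\mathcal B$ along $\ker A$. The basis is *stable* if the automorphisms of $\mathcal K$ that preserve $\mathcal B$ act transitively on $\operatorname{int}\mathcal K$.

Every right inverse of $A$ equals $A_{\mathcal B}^{-1}$ for some basis. The definition therefore covers both correction procedures of [10], the pseudoinverse and the column basis. For the orthant, column bases are stable.

Let $Q=D^{-1}A_{\mathcal B}^{-1}$, regarded as a map from $\mathbb R^m$ onto $D^{-1}\mathcal B$, and let $E=D^{-1}\hat AD$. Then $E$ is a projection with range $D^{-1}\mathcal B$. On this range, the modified system is
$$
\hat Mz=-Ep,\qquad \hat M=QMQ^*=EE^*. \tag{MNES}
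$$
For LO and a column basis, $E=D_B^{-1}A_B^{-1}AD$, and this is the system of [10]. The step is computed as follows.

**Step 1.** Find $z\in D^{-1}\mathcal B$ with a small residual $\hat r=\hat Mz+Ep$.

**Step 2.** Set $\Delta y=Q^*z$ and $\Delta s=-A^*\Delta y$.

**Step 3.** Set $\Delta x=D(p+E^*z-\hat r)$.

**Lemma 2.2.** *For every $z\in D^{-1}\mathcal B$, the step satisfies (1) with $p$ replaced by $p-\hat r$.*

*Proof.* We have $D^*\Delta s=-E^*z$, which gives the third equation. Since $E\hat r=\hat r$, we get $ED^{-1}\Delta x=Ep+\hat Mz-\hat r=0$. Hence $A\Delta x=0$. ∎

**Lemma 2.3.** *We have $I\preceq\hat M\preceq\|E\|^2I$. If $m<N<2m$, then $\kappa(\hat M)=\|E\|^2=\|I-E\|^2$.*

*Proof.* With respect to $D^{-1}\mathcal B$ and its orthogonal complement, $E=\begin{pmatrix}I&T\\0&0\end{pmatrix}$ for some $T$. Thus $\hat M=I+TT^*$. If $m<N$, both $E$ and $I-E$ have squared norm $1+\|T\|^2$. If also $N-m<m$, then $TT^*$ is singular. ∎

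For a general basis, the space $D^{-1}\mathcal B$ moves with the iterate. To write (MNES) as an $m\times m$ matrix, one needs orthonormal coordinates on it, and computing them amounts to a new factorization of order $m$.

Stability removes this cost. In a symmetric cone, any automorphism that sends the Jordan identity to the scaling point can serve as $D$. For a stable basis we can therefore arrange $D\mathcal B=\mathcal B$ at every iteration, and one coordinate system on $\mathcal B$ serves for the whole run.

For SDO, write $\kappa_{\mathcal B}(W)=\kappa(\hat M)$. This number depends neither on the factor $L$ nor on a scalar multiple of $W$. Since $\kappa(D)=\kappa(W)$, Lemma 2.3 gives
$$
\kappa_{\mathcal B}(W)\le\|\hat A\|^2\kappa(W)^2. \tag{2}
$$
On the central path, $\kappa(W)\le\|X\|\|S\|/\mu$. Every fixed basis therefore has condition number $O(\mu^{-2})$ as $\mu\to0$.

## 3 Inexact-Feasible Method with a Fixed Basis

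### 3.1 Cones that admit stable bases

Let $\mathcal G$ be the identity component of the automorphism group of $\mathcal K$, and let $\mathfrak g$ be its Lie algebra. We use three known facts.

**(F1)** The stabilizer in $\mathcal G$ of an interior point is compact. If $\mathcal K$ is self-dual, then $\mathcal G$ is closed under adjoints [6, Chapter I].

**(F2)** Let $\mathcal K$ be symmetric. There are a space $\mathfrak a\subset\mathfrak g$ of commuting self-adjoint operators, elements $Y_l\in\mathfrak g$, and linear forms $\lambda_l$ on $\mathfrak a$, with $[H,Y_l]=\lambda_l(H)Y_l$ for $H\in\mathfrak a$. The forms $\lambda_l$ are all positive on a nonempty open set. The group $\mathcal T$ generated by $\exp\mathfrak a$ and the operators $e^{tY_l}$ is transitive on $\operatorname{int}\mathcal K$. This is the triangular group of [6, Section VI.3], taken on each irreducible factor.

**(F3)** A completely reducible real algebraic linear group is closed under adjoints for some inner product. Its identity component then contains the polar factors of each of its elements [13].

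**Theorem 3.1.** *A proper cone $\mathcal K$ is symmetric if and only if every surjective linear map $A:\mathbb X\to\mathbb R^m$, $1\le m\le N$, has a stable basis.*

*Proof.* Suppose that $\mathcal K$ is symmetric, and use an inner product for which it is self-dual. Write $(Ax)_i=\langle a_i,x\rangle$ and $\omega=a_1\wedge\dots\wedge a_m\in\Lambda^m\mathbb X$. Choose $H\in\mathfrak a$ such that every $\lambda_l(H)$ is positive and $H$ separates the joint eigenspaces of $\mathfrak a$ on $\Lambda^m\mathbb X$.

Let $h$ be the largest eigenvalue of $H$ in whose eigenspace some $g\omega$, $g\in\mathcal G$, has a nonzero component. Fix such a $g$ and call the component $\omega_0$. Then
$$
\omega_0=\lim_{t\to\infty}e^{-th}e^{tH}g\omega
$$
is a limit of decomposable vectors. It is therefore decomposable, and represents an $m$-dimensional subspace $\mathcal B_0$.

By the choice of $H$, the vector $\omega_0$ is a joint eigenvector of $\mathfrak a$. By the maximality of $h$, the component of $e^{tY_l}g\omega$ with eigenvalue $h+\lambda_l(H)$ vanishes for all $t$. Its derivative at $t=0$ is $Y_l\omega_0$, so $Y_l\omega_0=0$. Hence $\mathcal T$ preserves $\mathcal B_0$.

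The subspace $\mathcal B=g^*\mathcal B_0$ is preserved by the transitive group $g^*\mathcal T(g^*)^{-1}$. Write $g^*\omega_0=v_1\wedge\dots\wedge v_m$. Then
$$
\det(\langle a_i,v_j\rangle)=\langle\omega,g^*\omega_0\rangle=\|\omega_0\|^2\ne0,
$$
so $\mathcal B$ is a stable basis.

Conversely, suppose that stable bases always exist. Taking $m=N$ shows that $\mathcal K$ is homogeneous. Let $Z\ne\mathbb X$ be a $\mathcal G$-invariant subspace. Choose $A$ with kernel $Z$ and a stable basis $\mathcal B$. The identity component $\mathcal H$ of the stabilizer of $\mathcal B$ is still transitive, because $\operatorname{int}\mathcal K$ is connected. It preserves both $\mathcal B$ and $Z$, so it commutes with $\hat A$.

Fix an interior point $e$ with stabilizer $\mathcal G_e$. Transitivity gives $\mathcal G=\mathcal G_e\mathcal H$, so the orbit $\{g\hat Ag^{-1}:g\in\mathcal G\}$ is compact by (F1). Its convex hull consists of projections with kernel $Z$, and the centroid of this hull is fixed by conjugation. The range of the centroid is a $\mathcal G$-invariant complement of $Z$. Thus $\mathcal G$ is completely reducible.

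That this forces self-duality is essentially classical [19], and we include the argument. The normalizer of $\mathfrak g$ in $GL(\mathbb X)$ is a real algebraic group. It permutes the open $\mathcal G$-orbits, so its identity component preserves $\operatorname{int}\mathcal K$ and equals $\mathcal G$. It has finitely many components, so it is completely reducible by averaging over them. Take the inner product from (F3).

The orthogonal elements of $\mathcal G$ form a compact group, which fixes some interior point $e$ by averaging. For $g,g'\in\mathcal G$, write $g^*g'=Rk$ with $R$ positive definite and $k\in\mathcal G$ orthogonal. Then $\langle ge,g'e\rangle=\langle e,Re\rangle>0$, so $\mathcal K\subset\mathcal K^*$.

The group $\mathcal G$ also preserves $\mathcal K^*$, and it acts on $\operatorname{int}\mathcal K^*$ by isometries of Thompson's metric. The open orbit $\operatorname{int}\mathcal K$ contains a ball of a fixed radius about each of its points, so it is also closed in $\operatorname{int}\mathcal K^*$. Connectedness gives $\mathcal K=\mathcal K^*$. ∎

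### 3.2 Convergence analysis for SDO

Given an orthonormal basis $q_1,\dots,q_n$ of $\mathbb R^n$ and $i\le j$, the *cell* $(i,j)$ is the line spanned by $q_iq_j^T+q_jq_i^T$. A *staircase* is the span of a set of cells that contains, along with $(i,j)$, every cell $(i',j')$ with $i'\le i$ and $j'\le j$.

A staircase is preserved by $Z\mapsto LZL^T$ whenever $L$ is invertible and upper triangular in the basis $q$. Every $W\succ0$ has such a factor, so staircase bases are stable. Section 4 constructs one for every $A$. The triangular factor matters: the maps $Z\mapsto W^{1/2}ZW^{1/2}$ have no common invariant subspace other than $0$ and $\mathbb S^n$.

Let $\Psi(X,S,\mu)=\|X^{1/2}SX^{1/2}/\mu-I\|_F$.

**Algorithm 1 (Short-step inexact-feasible method for SDO).** Fix a staircase basis and a feasible interior point with $\Psi(X,S,\mu^0)\le1/6$. Set $\mu=\mu^0$, and repeat the following while $\langle X,S\rangle/n>\zeta$.

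1. Replace $\mu$ by $(1-0.1/\sqrt n)\mu$.
2. Factor $W=LL^T$ with $L$ upper triangular. Set $v=L^TSL$ and $p=\mu v^{-1}-v$.
3. Solve (MNES), for instance by a QLSA and tomography, to a residual $\|\hat r\|\le\sqrt\mu/20$.
4. Take the full step given by Steps 2 and 3 of Section 2.

**Theorem 3.2.** *All iterates of Algorithm 1 are feasible and interior, and it stops after $O(\sqrt n\log(2+\mu^0/\zeta))$ iterations. Each iteration solves one symmetric positive definite system of order $m$. Once $A_{\mathcal B}^{-1}$ and $\hat A$ are known, a product with $E$ or $E^*$ costs $O(n^3+mn^2)$ operations.*

*Proof.* Feasibility is Lemma 2.2. For the rest we follow the usual short-step argument and show that $\Psi\le1/6$ is maintained.

After line 1, $\Psi\le(1/6+0.1)/0.9<0.3$. Put $d_x=D^{-1}\Delta X$ and $d_s=D^*\Delta S$, and divide $v,p,\hat r,d_x,d_s$ by $\sqrt\mu$. Now $\|v^2-I\|_F<0.3$. The eigenvalues of $v$ therefore lie in $[0.83,1.15]$, and $\|p\|<0.37$.

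Since $\langle d_x,d_s\rangle=0$ and $d_x+d_s=p-\hat r$, we get $\|d_x\|^2+\|d_s\|^2\le0.42^2$. Hence the scaled new iterates $v+d_x$ and $v+d_s$ are positive definite.

Let $Z=(v+d_x)(v+d_s)-I$, and let $\circ$ be the symmetrized product. The symmetric part of $Z$ is $d_x\circ d_s-v\circ\hat r$. The square of the new proximity is $\operatorname{tr}Z^2$, which is at most the squared norm of that symmetric part. The new proximity is thus at most $0.42^2/2+1.15/20<1/6$.

Consequently $\langle X,S\rangle/n\le7\mu/6$ after every iteration, which gives the iteration bound. A product with $E$ or $E^*$ consists of two congruences and one product with the $m\times N$ tableau. ∎

## 4 Improving the Conditioning of the Fixed Basis

By (2), the quality of a fixed basis is governed by $\|\hat A\|$, which the proof of Theorem 3.1 does not control. In LO one can exchange single columns until all tableau entries are small. A single exchange generally destroys a staircase, so we fix whole blocks of cells at a time.

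**Theorem 4.1.** *Every surjective $A:\mathbb S^n\to\mathbb R^m$ has a staircase basis with $\|\hat A\|\le n^{O(\log n)}$. One can be found with an expected polynomial number of real arithmetic operations, symmetric eigendecompositions and samples of random orthogonal matrices.*

Write $P_U$ for the orthogonal projector onto a subspace $U$. We say that $U$ *$c$-covers* a subspace $\mathcal I$ if each $y\in\mathcal I$ equals $P_{\mathcal I}u$ for some $u\in U$ with $\|u\|\le c\|y\|$. By taking adjoints, this is equivalent to $\|P_Uy\|\ge\|y\|/c$ for all $y\in\mathcal I$.

A *$c$-split* for $U$, where $c\ge1$, is an orthogonal decomposition $\mathcal I\oplus\mathcal C\oplus\mathcal J$ of the ambient space in which $U$ $c$-covers $\mathcal I$ and $U^\perp$ $c$-covers $\mathcal J$. The part $\mathcal I$ will enter the basis, $\mathcal J$ will stay out, and $\mathcal C$ is undecided. The *reduced subspace* is $U_{\mathcal C}=P_{\mathcal C}(U\cap\mathcal I^\perp)$.

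A vector of $\mathcal C$ is orthogonal to $U_{\mathcal C}$ exactly when it lies in $U^\perp+\mathcal I$. So the orthogonal complement of $U_{\mathcal C}$ in $\mathcal C$ is $P_{\mathcal C}(U^\perp\cap\mathcal J^\perp)$, and the definitions are symmetric in $(U,\mathcal I)$ and $(U^\perp,\mathcal J)$.

**Lemma 4.2.** *Let $(\mathcal I,\mathcal C,\mathcal J)$ be a $c$-split for $U$, and let $(\mathcal I',\mathcal C',\mathcal J')$ be a $c'$-split of $\mathcal C$ for $U_{\mathcal C}$. Then $(\mathcal I\oplus\mathcal I',\mathcal C',\mathcal J\oplus\mathcal J')$ is a $3c^2c'$-split for $U$.*

*Proof.* Let $y+y'\in\mathcal I\oplus\mathcal I'$ be a unit vector. Choose $u_1\in U$ with $P_{\mathcal I}u_1=y$ and $\|u_1\|\le c$. Then choose $u_2\in U\cap\mathcal I^\perp$ with $P_{\mathcal I'}u_2=y'-P_{\mathcal I'}u_1$ and $\|P_{\mathcal C}u_2\|\le c'(1+c)$.

Since $U^\perp$ $c$-covers $\mathcal J$, we have $\|P_{\mathcal J}P_U\|^2\le1-c^{-2}$. Hence $\|u_2\|\le c\|P_{\mathcal C}u_2\|$. The vector $u_1+u_2$ projects to $y+y'$ and has norm at most $c+cc'(1+c)\le3c^2c'$. The claim for $U^\perp$ follows by symmetry. ∎

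The next lemma says that a random rotation followed by a steep scaling makes any subspace nearly invariant under triangular operators.

**Lemma 4.3.** *Let $U$ be a subspace of a Euclidean space of dimension at most $N$, and let $\Gamma$ be a compact group of orthogonal maps. Let $T\succ0$ and $Y$ satisfy $\|Y\|\le2$ and $TYT^{-1}=\tau^{-1}Y$, where $0<\tau\le1$. Suppose that $e^{\theta(Y-Y^*)}$ lies in $\Gamma$ and that its entries are trigonometric polynomials in $\theta$ of degree at most two. If $g\in\Gamma$ is Haar random and $P=P_{TgU}$, then*
$$
\mathbb E\|(I-P)YP\|_F\le5N^3\tau .
$$

*Proof.* Let the columns of $F_0$ be a basis of $U$, and put $F(\theta)=Te^{\theta(Y-Y^*)}gF_0$. Each entry of $P(\theta)=F(F^*F)^{-1}F^*$ is a ratio of trigonometric polynomials of degree at most $4N$.

A nonconstant entry takes each value at most $8N$ times in a period, and its values lie in $[-1,1]$. Its total variation is thus at most $16N$, and the mean of its absolute derivative is less than $3N$. By the invariance of Haar measure, $\mathbb E\|\dot P(0)\|_F\le3N^3$.

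Differentiating $PF=F$ gives
$$
\dot P(0)P=(I-P)T(Y-Y^*)T^{-1}P=(I-P)(\tau^{-1}Y-\tau Y^*)P .
$$
The expectation in the lemma is therefore at most $3N^3\tau+2\sqrt N\tau^2$. ∎

From now on, set
$$
\epsilon=\frac1{25n},\qquad \tau=\frac{\epsilon}{20N^4},\qquad c=\frac1{\epsilon\tau^4}=n^{O(1)}.
$$
Suppose that Lemma 4.3 is applied to at most $n^2\le2N$ pairs $(T,Y)$ with the same $g$. By Markov's inequality, with probability at least $1/2$,
$$
\sum_{(T,Y)}\|(I-P)YP\|_F\le\epsilon. \tag{3}
$$
This condition can be checked, so we sample $g$ until it holds.

We also need to undo scalings. If $T\succ0$ preserves $\mathcal I$ and $TU$ $c'$-covers $\mathcal I$, then $U$ $\kappa(T)c'$-covers $\mathcal I$. Indeed, cover $Ty$ and apply $T^{-1}$, which commutes with $P_{\mathcal I}$. The same applies to $(TU)^\perp=T^{-1}U^\perp$.

**Lemma 4.4 (Splitting the diagonal).** *For every subspace $U\subset\mathbb S^n$, there are an orthonormal basis of $\mathbb R^n$ and $0\le k\le n$ such that the leading $k\times k$ block, the off-diagonal block and the trailing block form a $c$-split for $U$.*

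*Proof.* Let $\Gamma$ consist of the orthogonal congruences, and put $Y_{ij}(Z)=e_ie_j^TZ+Ze_je_i^T$. Then $Y_{ij}^*=Y_{ji}$, and $Y_{ij}-Y_{ji}$ generates congruence by a plane rotation.

For $1\le k\le n$, let $T_k$ be congruence by $\operatorname{diag}(1,\dots,1,\tau,\tau^2,\dots,\tau^2)$, with $\tau$ in position $k$. Lemma 4.3 applies to $(T_k,Y_{ik})$ for $i<k$ and to $(T_k,Y_{kj})$ for $j>k$. Choose $g$ satisfying (3) for all these pairs.

Fix $k$, and put $U'=T_kgU$, $P=P_{U'}$ and $f=e_ke_k^T$. We claim that if $\|Pf\|^2\ge1/2$, then $U'$ $\epsilon^{-1}$-covers the leading $k\times k$ block.

Let $u=Pf/\|Pf\|^2$ and $h=ue_k$. Then $h_k=1$, $\|u\|\le\sqrt2$ and $\|u-f\|\le1$. For $i,j<k$, put
$$
u_i=Y_{ik}u=e_ih^T+he_i^T,\qquad u_{ij}=Y_{jk}u_i=e_ie_j^T+e_je_i^T .
$$
These have norms at most $2\sqrt2$ and $2$. By (3), their distances from $U'$ are at most $\sqrt2\,\epsilon$ and $4\sqrt2\,\epsilon$.

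Suppose that a unit vector $y=\begin{pmatrix}y'&a\\a^T&\beta\end{pmatrix}$ of the leading block, with $\beta$ a scalar, has $\|Py\|\le\epsilon$. Its inner product with each of $u$, $u_i$ and $u_{ij}$ is then at most $8\epsilon$ in absolute value. We use these bounds in turn.

- Since $\langle y,u_{ij}\rangle=2y_{ij}$, we have $\|y'\|_F\le4n\epsilon$.
- Let $h'$ consist of the first $k-1$ entries of $h$, so that $\|h'\|\le1$. Since $\langle y,u_i\rangle=2(y'h'+a)_i$, we have $\|a\|\le8n\epsilon$. Hence $\|y-\beta f\|\le12n\epsilon$.
- Since $\langle y,u\rangle=\beta+\langle y-\beta f,u-f\rangle$, we have $|\beta|\le20n\epsilon$.

Together these give $\|y\|\le24n\epsilon<1$, a contradiction. This proves the claim.

If instead $\|Pf\|^2<1/2$, apply the same argument to $I-P$ and the operators $Y_{jk}$ with $j>k$. This is possible because $\|PY_{jk}(I-P)\|=\|(I-P)Y_{kj}P\|$. It shows that $U'^\perp$ $\epsilon^{-1}$-covers the trailing block with indices $k,\dots,n$.

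Let $k$ be the largest index at which the first case occurs, or $0$ if there is none. If $k<n$, the second case occurs at $k+1$. Undo the scalings, which have condition number at most $\tau^{-4}$, and then undo $g$. ∎

The undecided off-diagonal block is isometric to $\mathbb R^k\otimes\mathbb R^{n-k}$. We now halve all undecided rectangles at once.

**Lemma 4.5 (Halving the rectangles).** *Let $U$ be a subspace of $\bigoplus_\nu R_\nu\otimes H_\nu$, where $\sum\dim R_\nu\le n$, $\sum\dim H_\nu\le n$, and the total dimension is at most $N$. For the blocks with $\dim R_\nu\ge2$, there are orthogonal decompositions $R_\nu=R_\nu^1\oplus R_\nu^2$ and $H_\nu=H_\nu^+\oplus H_\nu^-$, with $\dim R_\nu^i\le\lceil\dim R_\nu/2\rceil$, such that*
$$
\mathcal I=\bigoplus R_\nu^1\otimes H_\nu^+,\qquad \mathcal J=\bigoplus R_\nu^2\otimes H_\nu^-
$$
*and their joint orthogonal complement form a $c$-split for $U$.*

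*Proof.* Divide an orthonormal basis of each such $R_\nu$ into two halves, spanning $R_\nu^1$ and $R_\nu^2$. Let $\Gamma=\prod O(R_\nu)$. Let $T$ equal $\tau$ on each $R_\nu^2\otimes H_\nu$ and $1$ elsewhere.

For $a\in R_\nu$, let $\iota_a$ be the map $h\mapsto a\otimes h$. Lemma 4.3 applies to $Y=\iota_a\iota_{a'}^*$ for all basis vectors $a\in R_\nu^1$ and $a'\in R_\nu^2$. Choose $g$ satisfying (3), put $P=P_{TgU}$, and define positive semidefinite operators on $H_\nu$ by
$$
\Sigma_\nu=\sum_a\iota_a^*(I-P)\iota_a,\qquad \Theta_\nu=\sum_{a'}\iota_{a'}^*P\iota_{a'} .
$$
Then
$$
\sum_\nu\operatorname{tr}(\Sigma_\nu\Theta_\nu)=\sum_Y\|(I-P)YP\|_F^2\le\epsilon^2 .
$$

Let $H_\nu^+$ be spanned by the eigenvectors of $\Theta_\nu$ with eigenvalue above $\epsilon$, and let $H_\nu^-$ be its orthogonal complement. Since $\Theta_\nu\succeq\epsilon P_{H_\nu^+}$, we get
$$
\operatorname{tr}\big(P_{\mathcal I}(I-P)\big)=\sum_\nu\operatorname{tr}(\Sigma_\nu P_{H_\nu^+})\le\epsilon,\qquad
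\operatorname{tr}(P_{\mathcal J}P)=\sum_\nu\operatorname{tr}(\Theta_\nu P_{H_\nu^-})\le n\epsilon .
$$
Both traces are below $1/2$, so we have a $\sqrt2$-split for $TgU$. Undoing $T$ costs a factor $1/\tau$. Undoing $g$ only rotates the spaces $R_\nu^i$. ∎

*Proof of Theorem 4.1.* Let $U$ be the range of $A^*$. Apply Lemma 4.4, and then apply Lemma 4.5 repeatedly to the reduced subspace. Each halving replaces a block by the two blocks $R^1\otimes H^-$ and $R^2\otimes H^+$, so the hypotheses on the dimensions persist. After at most $\lceil\log_2n\rceil$ halvings, every $R_\nu$ has dimension at most one.

Now choose orthonormal bases of the $H_\nu$, which divides the undecided space into cells. Select cells so that the reduced subspace is the graph, over the selected cells, of a matrix $Z$ with entries at most $2$ in absolute value. A maximum volume selection has this property, and a suitable selection can be found in polynomially many operations [8]. The orthogonal complement is the graph of $-Z^*$, and $\|Z\|\le N$. We obtain a $2N$-split with no undecided part.

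By Lemma 4.2, the splits combine into a $c_*$-split $(\mathcal B,0,\mathcal B^\perp)$ for $U$, where
$$
c_*=2N(3c^2)^{1+\lceil\log_2n\rceil}=n^{O(\log n)}.
$$
Covering gives $\dim\mathcal B\le m$ and $\dim\mathcal B^\perp\le N-m$, so $\dim\mathcal B=m$. Since $P_U$ is injective on $\mathcal B$ and $\ker A=U^\perp$, the space $\mathcal B$ is a basis. Moreover,
$$
\|\hat Ax\|\le c_*\|P_U\hat Ax\|=c_*\|P_Ux\|\le c_*\|x\|.
$$

It remains to see that $\mathcal B$ is a staircase. In each final block, list the selected vectors of $H_\nu$ first. At each halving, list $R^1$ before $R^2$ and $H^+$ before $H^-$. The block $R^1\otimes H^+$ is full, and $R^2\otimes H^-$ is empty. The other two blocks share neither rows nor columns, so their orderings do not interfere.

By induction, the selected cells of the off-diagonal block are closed under decreasing either index. Adding the full leading block gives a staircase. ∎

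Applying the theorem to $AD$ and mapping the result back by $D$ gives the following.

**Corollary 4.6.** *For every surjective $A$ on $\mathbb S^n$ and every $W\succ0$, there is a stable basis with $\|E\|\le n^{O(\log n)}$, and hence with $\kappa_{\mathcal B}(W)\le n^{O(\log n)}$.*

## 5 Lower Bound for the Preconditioned NES

The basis in Corollary 4.6 is computed afresh from $W$. In LO, it is enough to choose from a finite list that depends only on $A$, and $\bar\chi$ is a maximum over that list. We now show that SDO has no such list. The bases in this section need not be stable.

### 5.1 A family of hard problems

Let $n=2k$. For $G\in[-1,1]^{k\times k}$, consider
$$
\min\left\{\operatorname{tr}Y:\ X=\begin{pmatrix}Y&B\\B^T&C\end{pmatrix}\succeq0,\ \ B=G,\ \ C=I\right\}. \tag{4}
$$
The constraint map $A:X\mapsto(\sqrt2B,C)$ has orthonormal rows and does not depend on $G$. Its kernel has dimension $k(k+1)/2$, so $m<N<2m$. The central path is
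$$
X_G(\mu)=\begin{pmatrix}GG^T+\mu I&G\\G^T&I\end{pmatrix},\qquad
S_G(\mu)=\begin{pmatrix}I&-G\\-G^T&G^TG+\mu I\end{pmatrix},
$$
since these matrices are feasible and their product is $\mu I$. Both limits have rank $k$, so the problem is strictly complementary. We have $X_G(\mu)=LL^T$ with
$$
L=\begin{pmatrix}\sqrt\mu I&G\\0&I\end{pmatrix}.
$$

The unmodified system is only moderately ill conditioned. Up to a scalar, the quadratic form of $M$ at $\begin{pmatrix}0&B\\B^T&C\end{pmatrix}$ is
$$
2\mu\|B\|_F^2+\|C+G^TB+B^TG\|_F^2 .
$$
Hence $\kappa(M)=\Theta(1/\mu)$ for $\mu\le1$, with constants depending only on $n$.

**Theorem 5.1.** *Let $G$ be uniform on $[-1,1]^{k\times k}$. For every basis $\mathcal B$ of $A$ and every $0<\delta<1/e$,*
$$
\Pr\left[\kappa_{\mathcal B}(X_G(\mu))\le\frac{\delta^2}{\mu^2}\ \text{ for some }\mu>0\right]\le\Big(e\,\delta\ln\frac1\delta\Big)^{n^2/8}.
$$

*Proof.* There is a linear map $\Lambda$, depending only on $\mathcal B$, such that
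$$
(I-\hat A)\begin{pmatrix}Y&B\\B^T&C\end{pmatrix}=\begin{pmatrix}Y-\Lambda(B,C)&0\\0&0\end{pmatrix}.
$$
Let $g_j$ be the $j$th column of $G$, and let $f_j=e_{k+j}e_{k+j}^T$. The blocks of $Df_j=Lf_jL^T$ are $g_jg_j^T$, $g_je_j^T$ and $e_je_j^T$. On $\ker A$, the map $D^{-1}$ is multiplication by $1/\mu$. Lemma 2.3 therefore gives
$$
\sqrt{\kappa_{\mathcal B}(X_G(\mu))}\ \ge\ \|(I-E)f_j\|\ =\ \frac1\mu\big\|g_jg_j^T-\Lambda(g_je_j^T,e_je_j^T)\big\|_F .
$$
We keep only the diagonal entries. The event in the theorem then forces each column of $G$ into a set of the form
$$
\mathcal S=\{t\in[-1,1]^k:\ |t_i^2-\ell_i(t)|\le\delta\ \text{ for } i=1,\dots,k\}.
$$
Here the $\ell_i$ are affine functions that depend only on $\mathcal B$ and the column index. The columns are independent and $k^2/2=n^2/8$. It thus suffices to show $\Pr[t\in\mathcal S]\le(e\delta\ln(1/\delta))^{k/2}$ for uniform $t$.

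Let $\Phi(t)=(t_i^2-\ell_i(t))_i$. Its Jacobian determinant is $2^kq(t)$, where $q(t)=\det(\operatorname{diag}(t)-J)$ for a constant matrix $J$. By Bézout's theorem, each point has at most $2^k$ preimages under $\Phi$ at which $q\neq0$. The area formula gives $\int_{\mathcal S}2^k|q|\le2^k(2\delta)^k$, that is,
$$
\mathbb E\big[1_{\mathcal S}|q|\big]\le\delta^k. \tag{5}
$$

The polynomial $q$ is affine in $t_k$, and the coefficient of $t_k$ is a determinant of the same form and of order $k-1$. For $0<\sigma<1$ and $a\ne0$, we have $\mathbb E|at_k+a'|^{-\sigma}\le|a|^{-\sigma}/(1-\sigma)$. Induction on $k$ yields
$$
\mathbb E|q|^{-\sigma}\le(1-\sigma)^{-k}. \tag{6}
$$

By Hölder's inequality, (5) and (6),
$$
\Pr[t\in\mathcal S]\le\big(\mathbb E[1_{\mathcal S}|q|]\big)^{\frac{\sigma}{1+\sigma}}\big(\mathbb E|q|^{-\sigma}\big)^{\frac1{1+\sigma}}\le\Big(\frac{\delta^\sigma}{1-\sigma}\Big)^{\frac k{1+\sigma}}.
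$$
Take $\sigma=1-1/\ln(1/\delta)$. The base becomes $e\delta\ln(1/\delta)\le1$, and the exponent is at least $k/2$. ∎

**Corollary 5.2.** *Let $n$ be even, and let $A$ be the constraint map of (4).*

(a) *For every list of fewer than $2^{n^2/8}$ bases, there is a $G$ such that $\kappa_{\mathcal B}(X_G(\mu))>(20\mu)^{-2}$ for all listed $\mathcal B$ and all $\mu>0$.*

(b) *Fix any linear coordinates on $\mathbb S^n$. There is a $G$ such that every column basis in these coordinates has $\kappa_{\mathcal B}(X_G(\mu))>(2000\mu)^{-2}$ for all $\mu>0$.*

(c) *For every finite list of bases, there are $G$ and $\delta>0$ such that $\kappa_{\mathcal B}(X_G(\mu))>\delta^2/\mu^2$ for all listed $\mathcal B$ and all $\mu>0$.*

*Proof.* Use Theorem 5.1 and a union bound. For (a), take $\delta=1/20$, so that $e\delta\ln(1/\delta)<1/2$. For (b), take $\delta=1/2000$, so that $e\delta\ln(1/\delta)<2^{-6}$, and note that there are at most $2^N\le2^{3n^2/4}$ column bases. For (c), take $\delta$ small enough. ∎

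Part (b) covers every rule for selecting columns in fixed coordinates, including maximum weight and maximum volume. On these problems, such a preconditioner squares the order of growth of the condition number. It gains nothing in order over the single-basis bound (2). Multiplying $X$ and $S$ by scalars, as in the rescaling step of iterative refinement, leaves $\kappa_{\mathcal B}$ unchanged.

### 5.2 The exponent is optimal

**Theorem 5.3.** *Let $n$ be even, $\rho\ge1$ and $1/\rho\le\delta\le1$. Every surjective $A$ on $\mathbb S^n$ has a list of at most $C_n\delta^{-n^2/8}$ bases, where $C_n$ depends only on $n$, with the following property. For each $W\succ0$ with $\kappa(W)\le\rho$, some listed basis has $\kappa_{\mathcal B}(W)\le64\delta^2\rho^2$.*

*Proof.* We use Thompson's metric $d(W,W')=\min\{t:e^{-t}W\preceq W'\preceq e^tW\}$ and the measure $\det(W)^{-(n+1)/2}dW$. Both are invariant under congruences.

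Take a maximal subset of $\{\delta I\preceq W\preceq2I\}$ with pairwise distances above $\ln2$. The balls of radius $\frac12\ln2$ about its points are disjoint, have equal measure, and lie in $\{\frac\delta2I\preceq W\preceq4I\}$.

In terms of the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, the measure has density proportional to $\prod_{i<j}(\lambda_i-\lambda_j)\prod_i\lambda_i^{-(n+1)/2}$. Bounding $\lambda_i-\lambda_j$ by $\lambda_i$ shows that the last set has measure at most a constant times
$$
\prod_{i=1}^n\int_{\delta/2}^4\lambda^{(n+1)/2-i}\,\frac{d\lambda}\lambda=O_n\Big(\delta^{-\sum_{l=1}^{n/2}(l-1/2)}\Big)=O_n\big(\delta^{-n^2/8}\big).
$$
This bounds the size of the subset.

The number $\|E\|$ is the operator norm of $\hat A$ for the local norm $\|Z\|_W=\|W^{-1/2}ZW^{-1/2}\|_F$. For each point $W_0$ of the subset, list the orthogonal complement of $\ker A$ with respect to $\|\cdot\|_{W_0}$. This basis has $\|E\|=1$ at $W_0$. If $aW_0\preceq W\preceq a'W_0$, it has $\|E\|\le a'/a$ at $W$.

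Given $W$, normalize it so that $\rho^{-1}I\preceq W\preceq I$. Then $W\preceq W+\delta I\preceq2\delta\rho W$, and $W+\delta I$ lies within $\ln2$ of some $W_0$. Hence $(4\delta\rho)^{-1}W_0\preceq W\preceq2W_0$, so $\|E\|\le8\delta\rho$. Lemma 2.3 completes the proof. ∎

By Corollary 4.6, the listed bases can be taken stable, at the cost of a factor $n^{O(\log n)}$ in the condition number.

Let $\mathcal N_n(\rho,\gamma)$ be the least number such that every surjective $A$ on $\mathbb S^n$ has a list of at most that many bases satisfying $\min_{\mathcal B}\kappa_{\mathcal B}(W)\le\gamma$ whenever $\kappa(W)\le\rho$.

**Corollary 5.4.** *For fixed even $n$ and $\gamma\ge64$,*
$$
\mathcal N_n(\rho,\gamma)=\Big(\frac{\rho^2}{\gamma}\Big)^{n^2/16+o(1)}\qquad\text{as }\rho^2/\gamma\to\infty .
$$
*The lower bound already holds for the central points of the problems (4).*

*Proof.* For the upper bound, apply Theorem 5.3 with $\delta=\sqrt\gamma/(8\rho)$.

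For the lower bound, note that $X_G(\mu)$ and $S_G(\mu)$ have spectral norm at most $k^2+2$ when $\mu\le1$. So $\kappa(X_G(\mu))\le\rho$ at $\mu=(k^2+2)^2/\rho$. Put $\delta=\mu\sqrt\gamma$, which tends to zero. By Theorem 5.1, a list that serves every $G$ has at least $(e\delta\ln(1/\delta))^{-n^2/8}$ members. ∎

## 6 Conclusion

We have examined the extension of the basis techniques of [10] from LO to conic problems. The findings are as follows.

- A fixed basis preserved by a transitive group of scalings exists for all constraint maps exactly over the symmetric cones. For SDO, it gives a feasible short-step method whose Newton system is positive definite and of order $m$.
- A condition number bound obtained from finitely many bases does not extend to SDO. For even $n$, the exponent in the worst-case trade-off between the number of bases, the conditioning of the scaling matrix and the condition number of the system is determined exactly.
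- Bases computed afresh from the iterate escape the lower bound. Stable ones achieve condition number $n^{O(\log n)}$.

Table 1 compares the two settings.

| | LO with $n$ variables | SDO with $n\times n$ matrices |
|---|---|---|
| Stable bases used | column bases | staircases |
| Order of the MNES | $m$ | $m$ |
| Residual tolerance | $\Theta(\sqrt\mu)$ | $\Theta(\sqrt\mu)$ |
| Attainable tableau norm | $\sqrt{1+m(n-m)}$ | $n^{O(\log n)}$ |
| Bases for a bounded condition number when $\kappa(W)\le\rho$ | at most $\binom nm$, for every $\rho$ | $\rho^{n^2/8+o(1)}$ in the worst case, for fixed even $n$ |

*Table 1. Basis techniques in LO (known) and in SDO (this paper).*

The lower bound concerns the condition numbers of basis-preconditioned systems. It is not a quantum query lower bound, and it does not cover other kinds of preconditioners. Likewise, Theorem 3.1 does not exclude other ways of obtaining feasible steps over nonsymmetric cones.

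One gap remains. For $A=\operatorname{tr}$, every staircase basis has $\|\hat A\|=\sqrt n$, while Theorem 4.1 gives $n^{O(\log n)}$. We do not know whether a polynomial bound always holds.
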